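# Exact location recovery from known orientations and no point correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ cameras of known orientation observe $n$ points of $\mathbb R^d$, $d\ge 3$. Each camera reports only an unordered set of directions, up to $b$ of which have been replaced by an adversary. We ask how much is lost by not knowing which direction belongs to which point. For Gaussian locations and a bipartite Erdős–Rényi visibility graph of density $p$, the corruption threshold is unaffected. The cameras can be recovered exactly in polynomial time up to the sharp threshold $b=p^2n/(2(1+p))$, and beyond it no method succeeds even when given the correspondences. For an arbitrary fully visible scene in $\mathbb R^3$ and almost all cameras, the threshold is $(n-r)/4$ up to rounding, where $r$ is the largest overlap of the scene with a translated or rescaled copy of itself. Finally, we give a linear program that uses no matching and no genericity. It is exact on clean data, and it remains accurate when a small constant fraction of each image is corrupted and no point is seen twice.

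## 1 Introduction

Structure from Motion reconstructs cameras and scene points from photographs. Most pipelines begin by deciding which features in different images show the same point. Camera orientations can often be obtained separately, for instance from inertial sensors or vanishing points. Once they are known, the image of a point $p_j$ in a camera at $t_i$ gives the *ray*
$$v_{ij}=\frac{t_i-p_j}{\|t_i-p_j\|}.$$
If the rays and their labels $j$ are correct, all locations follow from one linear system [13].

Hand, Lee and Voroninski [7] modeled a faulty correspondence by replacing $v_{ij}$ with an arbitrary unit vector. They studied Gaussian locations in high dimension, with each of the $n$ points visible to each camera with probability $p$. They proved that the convex program ShapeFit is exact if each camera has at most $cp^4n$ corrupted rays and each point obeys a similar bound. For directions between pairs of cameras, there are guarantees in $\mathbb R^3$ for ShapeFit [6], least unsquared deviations [10] and cycle-based reweighting [11]. The last tolerates a corrupted fraction of order $1/\sqrt{\log m}$ at each of $m$ cameras. All these results require that both endpoints of each measurement be named, and that corruption be limited at both.

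A faulty correspondence, however, is usually a correct ray with the wrong label. If labels are discarded, such an error disappears. This suggests a question: *when orientations are known, what are correspondences needed for?*

Algorithms that avoid correspondences have a long history. Antone and Teller [1] estimate baselines under known rotations by letting all plausible feature pairs vote, and the first step of our algorithm is an exact version of their idea. Fredriksson, Enqvist and Kahl [4] maximize a two-view inlier count globally. Other methods use sampling [3], Radon transforms [12], moments [2], or the average of compass-aligned rays [9]. For distance measurements, Gortler, Theran and Thurston [5] showed that labels do not affect generic uniqueness. We know of no earlier adversarial threshold for location recovery from unlabeled rays.

In this paper we find that threshold in the random model of [7], for every $d\ge3$. We also find it for every fully visible scene in $\mathbb R^3$, where the only cost of losing the labels comes from repeated structure. We then give a convex method for arbitrary configurations. Like 1DSfM [14], it orders the cameras along one-dimensional projections, but it reads these orders directly from the unlabeled images.

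### 1.1 Problem formulation

Let $T=(t_1,\dots,t_m)$ and $P=\{p_1,\dots,p_n\}$ consist of $m+n$ distinct points, with $m\ge3$ and $n\ge 4$. A bipartite graph $G$ specifies the set $N_i\subseteq[n]$ of points seen by camera $i$. The clean image of that camera is the multiset $\{v_{ij}:j\in N_i\}$.

A *$b$-corruption* deletes at most $b$ rays from each image and inserts at most $b$ arbitrary unit vectors, producing multisets $B_1,\dots,B_m$. Surviving rays are *genuine* and inserted rays are *spurious*. The adversary knows $T$, $P$ and $G$, and there is no limit on the corruption at any one point.

A *homothety* is a map $x\mapsto\lambda x+c$ with $\lambda>0$. The problem is:

> **Given:** the multisets $B_1,\dots,B_m$, without labels and without $G$.
>
> **Find:** $T$, up to a homothety.

We use two methods, both described for $d=3$.

**The matching algorithm.** For a unit vector $e$, call $(u,v)$ an *$e$-match* if $u,v$ are linearly independent and $e=\alpha u-\beta v$ with $\alpha,\beta>0$. This says that the two sight lines meet in front of cameras whose baseline has direction $e$.

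Let $M_{ik}(e)$ be the largest size of a matching between $B_i$ and $B_k$ made of $e$-matches. Let $\mathcal C_{ik}$ be the finite set of unit vectors lying in two distinct planes of the form $\operatorname{span}(u,v)$, with $u\in B_i$ and $v\in B_k$. Put $\theta=p^2n/2$.

1. For $i<k$, let $f_{ik}$ maximize $M_{ik}$ over $\mathcal C_{ik}$, and put $f_{ki}=-f_{ik}$.
2. For each seed pair $(i,k)$, put $x_k=0$ and $x_i=f_{ik}$. Place every other $x_l$ at the intersection of $x_i+\mathbb Rf_{li}$ and $x_k+\mathbb Rf_{lk}$ if this is a single point, and at $0$ otherwise. A pair $\{l,l'\}$ is a *conflict* if $x_l-x_{l'}$ is not a positive multiple of $f_{ll'}$. Keep the placement $X$ with the fewest conflicts.
3. The *candidates* for camera $i$ are the single intersection points of lines $x_k+\mathbb Re$ and $x_l+\mathbb Re'$, with $e\in\mathcal C_{ik}$ and $e'\in\mathcal C_{il}$. Camera $k\ne i$ *votes* for a candidate $s\neq x_k$ if $M_{ik}\big((s-x_k)/\|s-x_k\|\big)>\theta$. For each $i$, output the candidate with the most votes.

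Ties and empty choices are resolved arbitrarily. The number of arithmetic operations is polynomial in the size of the data.

**The linear program.** For $a\in\mathbb R^3$, let $H_i(a)$ be the fraction of rays $v\in B_i$ with $\langle a,v\rangle>0$. For a complete clean image, this equals
$$H_i^0(a)=\tfrac1n\,\big|\{j:\langle a,p_j\rangle<\langle a,t_i\rangle\}\big|.$$
Of two cameras, the one with more of the scene below it must be the higher. Accordingly, let $\mathcal K_\varepsilon$ be the cone of all $X=(x_1,\dots,x_m)$ such that
$$\langle a,x_i-x_k\rangle\ge0\quad\text{whenever}\quad H_i(a)-H_k(a)>2\varepsilon, \tag{1}$$
where $a$ ranges over vectors orthogonal to no ray of $B_i\cup B_k$.

The planes orthogonal to these rays cut space into polyhedral cones, and $H_i-H_k$ is constant inside each one. It suffices to impose (1) on the generators of the relevant cones, which gives $O(m^2(n+b)^2)$ linear inequalities. Requiring their left sides to sum to one excludes the *constant* solutions $x_1=\dots=x_m$.

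### 1.2 Main results

The first theorem concerns the random model of [7].

**Theorem 1.** *There are absolute constants $C,c>0$ for which the following holds. Let $d\ge3$, $0<p\le1$ and $0<\eta<1$. Let the $t_i$ and $p_j$ be independent $\mathcal N(0,I_d)$ vectors, and let $G$ be an independent bipartite Erdős–Rényi graph of density $p$. Suppose that*
$$n\ge \frac{C\log m}{\eta^2p^2},\qquad m\ge \frac{C\log(2/p)}{\eta^2},\qquad\text{and put}\qquad b^*=\frac{p^2n}{2(1+p)}.$$

*(i) If $b\le(1-\eta)b^*$, then with probability at least $1-2\exp(-c\eta^2p^2n)$ a polynomial-time algorithm recovers $T$, up to a homothety, from every $b$-corruption. Intersecting sight lines of different cameras then gives every structure point that retains two genuine rays, and any other intersection involves a spurious ray.*

*(ii) If $b\ge(1+\eta)b^*$, then any event on which a given estimator recovers $T$ from every $b$-corruption has probability at most $\exp(-c\eta^2p^2n)$. This holds even if the estimator is given $G$ and the labels, each spurious ray carrying the label of the ray it replaces.*

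Under a budget per image, then, the threshold is the same with and without correspondences. Compared with [7], part (i) holds in $\mathbb R^3$, uses no labels, needs no bound at the structure points, and improves $cp^4n$ to the optimal $b^*$. The proof applies to any locations with a joint density.

The qualification about structure reflects the fact that an adversary can insert the rays of a nonexistent point. In the labeled model of [7] it can be removed. There $p_j$ is the point lying on the most lines labeled $j$, provided its genuine lines outnumber its corrupted ones by at least two.

Real scenes are often far from generic. Define the *repetition* of $P$ by
$$r(P)=\max\{|P\cap h(P)|: h\text{ a homothety other than the identity}\}.$$
Call a configuration *proper* if no structure point is collinear with two cameras.

**Theorem 2.** *Let $P\subset\mathbb R^3$ be any set of $n$ points, and let $G$ be complete. For almost every $T$ and every integer $b\ge0$, the following hold.*

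*(i) If $4b<n-\max\{r(P),2\}$, then Steps 1 and 2 recover $T$ from every $b$-corruption. Any proper configuration with $n$ points that could have produced the same data has cameras homothetic to $T$. One also obtains a point set that misses at most $4b$ points of $P$ and contains at most $2b$ others.*

*(ii) If $4b\ge n-r(P)$, then some $b$-corruption also arises from a proper configuration with $n$ points whose cameras are not homothetic to $T$.*

With labels, the count used to prove (i) gives recovery whenever $4b<n-1$. Repeated structure thus accounts for the whole difference between the labeled and unlabeled problems. A generic scene tolerates about $n/4$ corruptions per image. Two translated copies of one object tolerate at most $n/8$, and a cubic grid tolerates about $n^{2/3}/4$.

The matching algorithm relies on exact incidences, and its running time has high degree. The next result needs neither exact incidences nor genericity.

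**Theorem 3.** *Let $T\cup P\subset\mathbb R^3$ have diameter $1$. Suppose that some three cameras form a triangle with all altitudes at least $\omega>0$. Suppose also that the mean distance from $P$ to every plane containing two cameras is at least $\rho>0$. If*
$$|H_i(a)-H_i^0(a)|\le\varepsilon\quad\text{for all $i$ and $a$}, \tag{2}$$
*then $T\in\mathcal K_\varepsilon$, and for every nonconstant $X\in\mathcal K_\varepsilon$ there is a homothety $h$ with*
$$\max_i\|h(x_i)-t_i\|\le \frac{C\varepsilon}{\rho\,\omega^2}.$$
*Here $C$ is an absolute constant. In particular:*

*(i) For complete clean images, (2) holds with $\varepsilon=0$, and the linear program is exact.*

*(ii) Let $G$ be Erdős–Rényi with $pn\ge C\log(mn)$, and let $b\le pn/4$. With probability at least $1-1/n$, every $b$-corruption satisfies (2) with*
$$\varepsilon=\frac{4b}{pn}+C\sqrt{\frac{\log(mn)}{pn}}.$$

Part (ii) includes regimes with $m^2p^2n\to0$, in which with high probability no point is seen by two cameras. Section 2.9 also treats collinear cameras and shows that the linear dependence on $\varepsilon$ is optimal.

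### 1.3 Organization of the paper

Section 1.4 fixes notation. Sections 2.1–2.6 prove Theorem 1, Section 2.7 proves Theorem 2, and Sections 2.8–2.9 prove Theorem 3.

### 1.4 Notation

Write $t_{ik}=t_i-t_k$ and $e_{ik}=t_{ik}/\|t_{ik}\|$. Let $D_i\subseteq N_i$ index the rays deleted from image $i$. The number of points with genuine rays in both images $i$ and $k$ is denoted by $g_{ik}$, so that
$$g_{ik}\ge|N_i\cap N_k|-|D_i\cap N_k|-|D_k\cap N_i|. \tag{3}$$
A *dilation* is a map $x\mapsto\lambda x+c$ with $\lambda\neq0$. It is determined by its values at two distinct points.

For a binomial variable $Z$ of mean $\mu$, we use the Chernoff–Bernstein bounds
$$\mathbb P(Z\le\mu-x)\le \exp\Big(-\frac{x^2}{2\mu}\Big),\qquad \mathbb P(Z\ge\mu+x)\le \exp\Big(-\frac{x^2}{2\mu+2x/3}\Big). \tag{4}$$

## 2 Proofs

As in [7], we first prove a deterministic theorem and then check its hypotheses in the random model. The argument rests on three facts.

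- Three genuine matches along a false baseline must come from repeated structure (Lemmas 1 and 2).
- Rays deleted from one image affect a typical second image only at rate $p$. Hence Step 1 finds most baselines.
- A camera placed at a false position gains at most about $pb$ matches with a typical partner from its own spurious rays, and at most $b$ from the partner's. This is the source of the factor $1+p$.

We take $d=3$ except in Section 2.6.

### 2.1 Deterministic recovery theorem

We need one condition on the graph and one on the locations.

**Definition 1.** The graph $G$ is *$(p,\zeta,L)$-typical* if the following hold, with $\theta=p^2n/2$.

1. $|N_i\cap N_k|\ge2\theta-\zeta$ for all $i\ne k$.
2. For every $U\subseteq[n]$ with $|U|\le\theta$, at most $L$ cameras $k$ are *heavy for $U$*, meaning that $|U\cap N_k|>p|U|+\zeta$.

For triples $x=(x_1,x_2,x_3)$ and $y=(y_1,y_2,y_3)$, each consisting of distinct points, define the polynomial
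$$F_{x,y}(s,t)=\det\big[(s-x_1)\times(t-y_1),\ (s-x_2)\times(t-y_2),\ (s-x_3)\times(t-y_3)\big].$$
Let $\mathcal H$ be the finite set of dilations that send at least two points of $P$ into $P$. It contains the identity. Say that camera $k$ *crosses* a line $\ell$ if, for some $p_j\notin\ell$, the line through $t_k$ and $p_j$ meets $\ell$.

**Definition 2.** $T$ is *generic for $P$* if the following hold.

- **(G1)** No three cameras are collinear.
- **(G2)** For $i\ne k$, $j\ne l$ and $h\in\mathcal H$, the points $t_i,h^{-1}(t_k),p_j,p_l$ are not coplanar.
- **(G3)** For $i\neq k$ and triples $x,y$ from $P$, we have $F_{x,y}(t_i,t_k)\ne0$ unless $F_{x,y}$ is the zero polynomial.
- **(G4)** Every line is crossed by at most four cameras.

**Theorem 4.** *Suppose that*

1. *$G$ is $(p,\zeta,L)$-typical;*
2. *no four points of $P$ are coplanar;*
3. *$T$ is generic for $P$;*
4. *$(1+p)b\le\theta-5\zeta$.*

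*If $\zeta\ge3$, $L\ge\max\{1,4b/\zeta\}$ and $m\ge170L$, then the matching algorithm returns $T$, up to a homothety, from every $b$-corruption.*

### 2.2 False baselines come from repeated structure

**Lemma 1.** *If $F_{x,y}$ is the zero polynomial, then some dilation sends $x_\nu$ to $y_\nu$ for $\nu=1,2,3$.*

*Proof.* Translating $s$ with $x$, and $t$ with $y$, we may assume $x_3=y_3=0$. Then $x_1,x_2,y_1,y_2$ are nonzero. Put $w=s\times t$, $z_\nu=x_\nu\times y_\nu$ and $n_\nu=(s-x_\nu)\times(t-y_\nu)$. Expanding gives
$$\langle n_\nu,s\rangle=\langle x_\nu,w\rangle+\langle z_\nu,s\rangle,\qquad \langle n_\nu,t\rangle=\langle y_\nu,w\rangle+\langle z_\nu,t\rangle,$$
and
$$F_{x,y}=\langle n_1\times n_2,\,s\times t\rangle=\langle n_1,s\rangle\langle n_2,t\rangle-\langle n_1,t\rangle\langle n_2,s\rangle.$$
The part of degree four vanishes, so
$$\langle x_1,w\rangle\langle y_2,w\rangle=\langle y_1,w\rangle\langle x_2,w\rangle\quad\text{for all }w\in\mathbb R^3.$$
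By unique factorization there are two cases. In the first, $y_1=\lambda x_1$ and $y_2=\lambda x_2$ for some $\lambda\ne0$, which is the claim.

In the second, $x_2=\xi x_1$ and $y_2=\xi y_1$, where $\xi\notin\{0,1\}$ because the points are distinct. Then $z_2=\xi^2z_1$, and
$$F_{x,y}=(\xi^2-\xi)\big(\langle x_1,w\rangle\langle z_1,t\rangle-\langle y_1,w\rangle\langle z_1,s\rangle\big).$$
The two products have different degrees in $s$, so each vanishes, and therefore $z_1=0$. Thus $y_1=\lambda x_1$ for some $\lambda\neq 0$, and again $y_2=\lambda x_2$. ∎

**Lemma 2.** *Let $T$ be generic for $P$, and let $i\ne k$.*

*(a) $M_{ik}(e_{ik})\ge g_{ik}$. If $g_{ik}\ge2$, then $e_{ik}\in\mathcal C_{ik}$.*

*(b) If $e\ne e_{ik}$, a matching made of $e$-matches contains at most $\max\{r(P),2\}$ pairs in which both rays are genuine. Hence $M_{ik}(e)\le2b+\max\{r(P),2\}$.*

*Proof.* (a) By (G2) for the identity, the spaces $\operatorname{span}(v_{ij},v_{kj})$ are distinct planes. Since $t_{ik}=(t_i-p_j)-(t_k-p_j)$, each pair $(v_{ij},v_{kj})$ is an $e_{ik}$-match.

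(b) Write the genuine pairs as $(v_{ij},v_{k\pi(j)})$ for $j\in J$, with $\pi$ injective, and suppose $|J|\ge3$. The vectors $(t_i-p_j)\times(t_k-p_{\pi(j)})$ are all orthogonal to $e$, so any three have zero determinant. By (G3) and Lemma 1, the map $p_j\mapsto p_{\pi(j)}$ agrees with a dilation on every triple. Two points determine a dilation, so a single $h\in\mathcal H$ satisfies $h(p_j)=p_{\pi(j)}$ for all $j\in J$.

Let $\lambda$ be the ratio of $h$, and put $s=h^{-1}(t_k)$. Then $t_k-p_{\pi(j)}=\lambda(s-p_j)$, so $e$ lies in each plane $\operatorname{span}(t_i-p_j,s-p_j)$. By (G2) these planes are distinct, and they all contain $t_i-s\ne 0$. Hence, for some scalar $\mu$,
$$e=\mu(t_i-s)=\mu(t_i-p_j)-\frac\mu\lambda\,(t_k-p_{\pi(j)}).$$
The sign conditions for an $e$-match give $\mu>0$ and $\lambda>0$. So $h$ is a homothety. It is not the identity, because $e\neq e_{ik}$. Therefore $|J|\le r(P)$. At most $2b$ further pairs contain a spurious ray. ∎

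### 2.3 Proof of Theorem 4

The following observation is used twice.

**Lemma 3.** *Let $K>0$. A graph with $m>8K+2$ vertices and at most $Km$ edges has two nonadjacent vertices with at most $8K$ neighbors in total.*

*Proof.* More than $m/2>4K+1$ vertices have degree at most $4K$. Any one of them is nonadjacent to another. ∎

*Proof of Theorem 4.* Since $n\ge4$, Condition 2 also excludes three collinear points of $P$. Suppose a homothety sends two points of $P$ into $P$. The two pairs span parallel lines, so they must coincide, and the homothety is the identity because its ratio is positive. Thus $r(P)=1$.

**Step 1 finds most baselines.** Suppose that $k$ is not heavy for $D_i$ and $i$ is not heavy for $D_k$. By (3) and Condition 4,
$$g_{ik}\ge2\theta-\zeta-2(pb+\zeta)\ge2b+7\zeta>2b+2.$$
Lemma 2 then gives $f_{ik}=e_{ik}$. So at most $Lm$ pairs are *wrong*, in the sense that $f_{ik}\ne e_{ik}$.

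**Step 2 places most cameras.** Apply Lemma 3 to the graph of wrong pairs, and use the resulting two vertices as a seed. By (G1), every camera adjacent to neither is placed correctly, up to one homothety. This placement has at most $8Lm+Lm$ conflicts. The selected placement $X$ therefore also has at most $9Lm$.

It follows that $x_l-x_{l'}$ is a positive multiple of $e_{ll'}$ for all but $10Lm$ pairs. Apply Lemma 3 to the graph of exceptional pairs, obtaining vertices $i,k$. Some homothety sends $x_i,x_k$ to $t_i,t_k$. By (G1), it sends $x_l$ to $t_l$ for every $l$ adjacent to neither. Step 3 commutes with homotheties, so we may assume that $x_l=t_l$ for all but $80L$ *misplaced* cameras.

**In Step 3, the true position receives many votes.** Fix any camera $i$. If $k\ne i$ is neither misplaced nor heavy for $D_i$, then (3) gives
$$g_{ik}\ge2\theta-\zeta-(pb+\zeta)-b\ge\theta+3\zeta.$$
There are at least $m-1-81L$ such cameras. By Lemma 2(a) and (G1), any two of them make $t_i$ a candidate, and all of them vote for it.

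**Every other position receives few votes.** Fix $s\ne t_i$. For each spurious $u\in B_i$, let $\ell_u=s+\mathbb Ru$. Let $U$ index the points of $P$ on these lines.

We claim that $|U|\le b+1$. Each line contains at most two points of $P$. If $s\in P$, each line therefore contributes at most one point besides $s$. If $s\notin P$, two distinct lines with two points each would give four coplanar points. This proves the claim, and in particular $|U|\le\theta$.

Set aside the cameras $k\ne i$ of the following kinds:

- those that are misplaced, at most $80L$;
- those heavy for $U$, at most $L$;
- those on the line through $s$ and $t_i$, at most one by (G1);
- those that cross $\ell_u$ for more than $\zeta$ spurious rays $u$, at most $4b/\zeta\le L$ by (G4).

For any remaining $k$, the direction $e=(s-t_k)/\|s-t_k\|$ differs from $e_{ik}$. Consider a matching made of $e$-matches $(u,v)\in B_i\times B_k$. At most $b$ pairs have $v$ spurious. By Lemma 2(b), at most two pairs have both rays genuine.

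In every other pair, $u$ is spurious and $v=v_{kj}$ is genuine. By the definition of an $e$-match, $\ell_u$ meets the line through $t_k$ and $p_j$. So either $j\in U\cap N_k$, or $k$ crosses $\ell_u$. These alternatives account for at most $p(b+1)+\zeta$ and $\zeta$ pairs, respectively. Hence
$$M_{ik}(e)\le(1+p)b+3+2\zeta\le\theta-2\zeta,$$
and $k$ does not vote for $s$.

Thus $s$ receives at most $82L+1<m-1-81L$ votes, and Step 3 outputs $t_i$. ∎

### 2.4 Almost all cameras are generic

**Lemma 4.** *For every $P$, almost every $T$ is generic for $P$.*

*Proof.* Conditions (G1)–(G3) fail only on the zero sets of finitely many nonzero polynomials in $T$.

For (G4), fix five distinct cameras and assign a point of $P$ to each, allowing repeats. If camera $k$ crosses $\ell$ by means of $p_j\notin\ell$, then $t_k$ lies in the plane spanned by $\ell$ and $p_j$. Lines form a manifold of dimension four. The camera positions for which all five cross a common line by means of their assigned points therefore lie in a smooth image of a manifold of dimension $4+5\cdot2=14$. Such a set is null in $\mathbb R^{15}$. There are finitely many choices of cameras and points. ∎

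### 2.5 Random graphs are typical with high probability

**Lemma 5.** *Let $\zeta=\eta\theta/5$ and $L=\lceil400\eta^{-2}\log(6/p^2)\rceil$. If $\eta^2p^2n\ge800\log m$, then the Erdős–Rényi graph is $(p,\zeta,L)$-typical with probability at least $1-2\exp(-\eta^2p^2n/400)$.*

*Proof.* Put $q=\exp(-\zeta^2/(4\theta))=\exp(-\eta^2\theta/100)$. The hypothesis says that $m\le q^{-1/4}$.

Each $|N_i\cap N_k|$ is binomial with mean $2\theta$. By (4), the first property fails with probability at most $m^2q\le q^{1/2}$.

Fix $U$ with $|U|\le\theta$. By (4), each camera is heavy for $U$ with probability at most $q$, independently of the others. So $L$ or more are heavy with probability at most $(mq)^L\le q^{3L/4}$. The number of such sets $U$ is at most
$$(3n/\theta)^\theta=(6/p^2)^\theta\le q^{-L/4}.$$
The second property therefore fails with probability at most $q^{L/2}\le q^{1/2}$. ∎

### 2.6 Proof of Theorem 1

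(i) First let $d=3$, and take $\zeta$ and $L$ from Lemma 5. Conditions 2 and 3 of Theorem 4 hold almost surely, the latter by Lemma 4. Condition 4 holds because
$$(1+p)b\le(1-\eta)\theta=\theta-5\zeta.$$
Also $4b/\zeta\le20/\eta\le L$. For large $C$ we have $\zeta\ge3$ and $m\ge170L$. So Theorem 4 applies on the event of Lemma 5.

For $d>3$, project onto the coordinates $(1,2,\nu)$, for each $\nu=3,\dots,d$. Normalize the projected rays and discard any that vanish; almost surely those are spurious. Each projection is a $b$-corruption of a three-dimensional Gaussian instance with the same graph, so all are recovered on the same event. Normalize each answer so that camera 1 is at the origin and the first coordinate of camera 2 has absolute value one. The answers then combine to give $T$ up to a homothety.

Almost surely $t_i,t_k,p_j,p_l$ are not coplanar for any $i\ne k$ and $j\ne l$. So genuine sight lines of different cameras meet exactly when they belong to the same point, and they meet only there. This proves the statement about structure.

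(ii) Form $J\subseteq N_1$ by keeping each element independently with probability $1/(1+p)$. Then $|N_1\setminus J|$ and each $|N_k\cap J|$, $k\ge2$, is binomial with mean $p^2n/(1+p)=2b^*$. By (4), they are all at most $2b$, except with probability at most
$$m\exp(-\eta^2p^2n/6)\le\exp(-c\eta^2p^2n).$$
Fix a graph for which such a set $J$ exists, and fix a unit vector $w$.

For $\tau\neq0$, translate $t_1$ and all $p_j$ with $j\in J$ by $\tau w$. In camera 1, only rays indexed by $N_1\setminus J$ can change. In camera $k\ge2$, only rays indexed by $N_k\cap J$ can change. In each image, split these indices into two sets of size at most $b$. Report the old rays on one set and the new rays on the other. The resulting labeled data are a $b$-corruption of both configurations.

The two camera tuples are not homothetic, since $t_2$ and $t_3$ are fixed while $t_1$ moves. An estimator therefore fails on at least one of the two configurations. So the set of configurations on which it handles every corruption meets each line of one fixed direction in $\mathbb R^{d(m+n)}$ at most once. By Fubini's theorem, every measurable subset of this set is null. ∎

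### 2.7 Proof of Theorem 2

(i) By Lemma 4 we may assume that $T$ is generic for $P$. Every pair of cameras has
$$g_{ik}\ge n-2b>2b+\max\{r(P),2\}.$$
By Lemma 2, $e_{ik}\in\mathcal C_{ik}$, and it is the only unit vector $e$ with $M_{ik}(e)\ge n-2b$. Step 1 therefore finds every baseline, and Step 2 returns $T$ by (G1).

If another proper configuration produces the same data, its baseline directions $e'_{ik}$ also satisfy $M_{ik}(e'_{ik})\ge n-2b$. Hence $e'_{ik}=e_{ik}$ for all pairs, and its cameras are homothetic to $T$.

For the structure, triangulate a maximum matching of $e_{12}$-matches. It has at least $n-2b$ pairs, of which at most $2b$ contain a spurious ray. By (G2), the others give distinct points of $P$.

(ii) Choose a homothety $h\ne\mathrm{id}$ with $\Delta=|P\setminus h(P)|=n-r(P)\le4b$. Let $P'$ consist of $P\cap h(P)$, together with $\lfloor\Delta/2\rfloor$ points of $P\setminus h(P)$ and $\lceil\Delta/2\rceil$ points of $h(P)\setminus P$. Then
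$$|P'|=n,\qquad |P\setminus P'|\le2b,\qquad |h(P)\setminus P'|\le2b.$$
Put $T'=(h(t_1),t_2,\dots,t_m)$. For almost every $T$, the configuration $(T',P')$ is proper and $h(t_1)\ne t_1$, so $T'$ is not homothetic to $T$.

The image of $P$ from $t_1$ equals the image of $h(P)$ from $h(t_1)$. Thus each clean image of $(T,P)$ becomes the corresponding image of $(T',P')$ after at most $2b$ replacements. Performing half of the replacements gives a common $b$-corruption. ∎

### 2.8 Half-space counts determine baselines

Assume the hypotheses of Theorem 3, including (2), and put $\delta=8\pi\varepsilon/\rho$.

**Lemma 6.** *Suppose $x\ne0$ satisfies $\langle a,x\rangle\ge0$ for every $a$ that occurs in (1) for the pair $(i,k)$. Then $t_{ik}$ lies within distance $\delta$ of the half-line $\mathbb R_{\ge0}\,x$.*

*Proof.* Suppose the distance is $\Delta>\delta$. If $\langle x,t_{ik}\rangle>0$, let $w=x/\|x\|$. Otherwise, let $w$ be a unit vector orthogonal to $t_{ik}$ with $x\in\operatorname{span}(w,t_{ik})$. Let $\Pi$ be the orthogonal projection onto $w^\perp$. In both cases $\|\Pi t_{ik}\|=\Delta$, and
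$$a\perp w\ \text{ and }\ \langle a,t_{ik}\rangle>0\quad\Longrightarrow\quad\langle a,x\rangle\le0. \tag{5}$$

The plane $W=t_k+\operatorname{span}(w,t_{ik})$ contains both cameras. For $p_j\notin W$, the vectors $\Pi(t_i-p_j)$ and $\Pi(t_k-p_j)$ have length at most one and span a parallelogram of area $\Delta\operatorname{dist}(p_j,W)$. The angle $\varphi_j$ between them is therefore at least this area.

A uniformly random unit vector $a\in w^\perp$ satisfies
$$\langle a,t_k\rangle<\langle a,p_j\rangle<\langle a,t_i\rangle \tag{6}$$
with probability $\varphi_j/(2\pi)$. Averaging over $j$, we find an $a\perp w$ for which (6) holds for a fraction at least $\Delta\rho/(2\pi)>4\varepsilon$ of the points. In particular $\langle a,t_{ik}\rangle>0$, so $\langle a,x\rangle\le0$ by (5).

The inequalities (6) are strict. We can therefore perturb $a$, preserving them, so that $\langle a,x\rangle<0$ and $a$ is orthogonal to no reported ray. Then $H_i^0(a)-H_k^0(a)>4\varepsilon$, and (2) gives $H_i(a)-H_k(a)>2\varepsilon$. This contradicts the assumption on $x$. ∎

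### 2.9 Proof of Theorem 3

**Feasibility.** If $H_i(a)-H_k(a)>2\varepsilon$, then $H_i^0(a)>H_k^0(a)$, so $\langle a,t_{ik}\rangle>0$. Thus $T\in\mathcal K_\varepsilon$. Since the inequality is strict, a positive multiple of $T$ also satisfies the normalization of Section 1.1 whenever (1) contains at least one constraint.

**The error bound.** Let $X\in\mathcal K_\varepsilon$ be nonconstant, and put $\kappa=9\delta/\omega^2$. If $\kappa>1/10$, the bound holds for large $C$ by shrinking $X$ to a small neighborhood of $t_1$. So assume $\kappa\le1/10$.

By Lemma 6, whenever $\|t_{ik}\|>\delta$ we can write
$$x_i-x_k=\sigma_{ik}(t_{ik}+\xi_{ik}),\qquad \sigma_{ik}=\sigma_{ki}\ge0,\quad\|\xi_{ik}\|\le\delta,$$
taking $\sigma_{ik}=0$ if $x_i=x_k$.

Call a triangle of cameras *wide* if all its altitudes are at least $\omega^2/3$. Its sides then exceed $\delta$. Let $ikl$ be a wide triangle, and let $\sigma$ be the largest of its three coefficients. Summing around the triangle gives
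$$\|\sigma_{ik}t_{ik}+\sigma_{kl}t_{kl}+\sigma_{li}t_{li}\|\le3\delta\sigma.$$
Projecting orthogonally to $t_{kl}$ yields $|\sigma_{ik}-\sigma_{li}|\,\omega^2/3\le3\delta\sigma$. By symmetry, all three coefficients lie in $[(1-\kappa)\sigma,\sigma]$.

Let $123$ be the triangle with altitudes at least $\omega$. It is wide, since $\omega\le1$. For any other camera $l$, the projection of $t_l$ onto the plane of this triangle has a barycentric coordinate at least $1/3$. So $t_l$ is at distance at least $\omega/3$ from the line of some side $ik$. That side has length at least $\omega$, and all distances are at most one, so the triangle $ikl$ is wide. Choose one such triangle for each $l$.

If $\sigma_{12}=0$, all coefficients in these triangles vanish, and $X$ is constant. We may therefore apply a homothety to arrange $\sigma_{12}=1$ and $x_1=t_1$. Every coefficient in the chosen triangles then lies in
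$$[(1-\kappa)^2,(1-\kappa)^{-2}]\subseteq[1-3\kappa,1+3\kappa].$$
Each camera is joined to camera 1 by at most two sides of these triangles. Hence
$$\|x_l-t_l\|\le2\big(3\kappa+(1+3\kappa)\delta\big)\le57\,\delta/\omega^2.$$
This proves the error bound, and part (i) follows.

**Random visibility.** By (4), $|N_i|\ge pn/2$ except with probability at most $\exp(-pn/8)$. Given its size, $N_i$ is a uniformly random subset of $[n]$. For a fixed $S\subseteq[n]$, Hoeffding's inequality for sampling without replacement [8] gives
$$\mathbb P\left(\left|\frac{|S\cap N_i|}{|N_i|}-\frac{|S|}{n}\right|>\tau\ \middle|\ |N_i|\right)\le2\exp(-2|N_i|\tau^2).$$
Planes through $t_i$ cut off $O(n^2)$ different subsets of $P$. Take $\tau=C\sqrt{\log(mn)/(pn)}$ and apply a union bound over these subsets and all cameras. With probability at least $1-1/n$, all clean images have at least $pn/2$ rays and satisfy (2) with $\tau$ in place of $\varepsilon$.

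A $b$-corruption changes the numerator and the denominator of $H_i(a)$ by at most $b$ each. It therefore changes $H_i(a)$ by at most $2b/|N_i|\le4b/(pn)$. This proves (ii). ∎

**Remark 1 (collinear cameras).** Complete clean images also determine collinear cameras when $\rho>0$. Lemma 6, which does not use $\omega$, gives the direction $e$ of their common line $\ell$. Then
$$\sum_{v\in B_i,\ v\ne\pm e}\cot\angle(e,v)=\sum_{p_j\notin\ell}\frac{\langle e,t_i-p_j\rangle}{\operatorname{dist}(p_j,\ell)}.$$
The left side needs no labels. The right side is an increasing affine function of $\langle e,t_i\rangle$, the same for all $i$. These sums give the positions along $\ell$ up to a homothety.

**Remark 2 (the linear rate is optimal).** Let $P$ be a cubic grid with $n=K^3$ points, and let $h$ translate it by $s<K$ grid steps along an axis. Then $|P\setminus h(P)|=sK^2$. With $4b=sK^2$, the construction in Section 2.7 gives two configurations with identical data. One camera differs between them by at least $4b/n$ times the side of the cube, and the other cameras agree. Both configurations satisfy (2) with $\varepsilon=b/n$, so no estimator can guarantee error $o(\varepsilon)$.
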